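\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cl}{\partial_{\mathrm C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SPD}{\mathbb S_{++}^{2}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofstep}[2]{\par\smallskip\noindent
  \underline{\textit{Step~#1: #2.}}\hspace{0.6em}\ignorespaces}

\title{A short proof that BFGS can converge to\\ non-Clarke-stationary points with positive probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai showed that BFGS with an Armijo--Wolfe line search can converge to a
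non-Clarke-stationary point of a coercive, locally Lipschitz, semialgebraic
function on $\R^2$, from an open set of initial states. That proof is
computer-assisted. We give a short proof that can be checked by hand and
covers a larger range of line-search parameters. The objective is obtained by
perturbing $\max\{|x_1|,\,x_2,\,3\min\{x_1,x_2\}\}$, on which BFGS has a
shrinking cycle in closed form.
\end{abstract}

\section{Introduction and main result}
We study the BFGS method for minimizing a locally Lipschitz function. For
smooth convex objectives its convergence theory goes back to Powell
\cite{Powell}, while for smooth nonconvex objectives it can fail from specially
chosen initial states \cite{Dai,Mascarenhas}. On nonsmooth objectives it often
works well, and positive results are known for several convex classes
\cite{LO,XW,GL,Xie}. Lewis and Overton \cite[Challenge~7.1(2)]{LO} asked whether,
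after random initialization, all cluster points are almost surely Clarke
stationary when the objective is locally Lipschitz and semialgebraic with
bounded sublevel sets.

Lai \cite{Lai} answered this question negatively with an attracting four-step
cycle. The cycle is defined by a root of a quartic, and the objective is built
by shape-preserving Hermite interpolation. Attraction is certified by interval
arithmetic on a product of four $5\times5$ Jacobians. Xie
\cite[Theorem~10]{Xie} subsequently found a convex polyhedral objective on which
BFGS converges to a nonstationary point. That theorem concerns one prescribed
initial state, and it also uses an algebraic root and interval certificates.

Here we prove Lai's theorem with no numerical certificate. We use a longer
cycle whose steps, apart from the last two, are those of BFGS on $|x_1|$. These
steps are easy to differentiate, and there are enough of them to obtain
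attraction from linear algebra in $\R^3$.

\subsection{Algorithm and main result}
Algorithm~\ref{alg} is the method considered in \cite{Lai}, with the line search
of \cite[Algorithm~4.6]{LO}. It uses the update
\begin{equation}\label{eq:update}
 \mathcal B(H,s,y)=\Bigl(I-\frac{sy^T}{s^Ty}\Bigr)H
 \Bigl(I-\frac{ys^T}{s^Ty}\Bigr)+\frac{ss^T}{s^Ty},
\end{equation}
which preserves positive definiteness when $s^Ty>0$.

\begin{algorithm}[ht]
\caption{BFGS with Armijo--Wolfe line search}\label{alg}
Given $f$, $x^0$, $H^0\succ0$ and $0<c_1<c_2<1$, repeat for $k=0,1,\ldots$
\begin{enumerate}
\item Put $g^k=\nabla f(x^k)$ and stop if $g^k=0$. Put $p^k=-H^kg^k$ and
$\varphi(\alpha)=f(x^k+\alpha p^k)$.
\item Starting from $(\ell,u,\alpha)=(0,\infty,1)$, test
\[
 \varphi(\alpha)<\varphi(0)+c_1\alpha(g^k)^Tp^k\quad\text{(Armijo)},\qquad
 \varphi'(\alpha)\text{ exists and exceeds }c_2(g^k)^Tp^k\quad\text{(Wolfe)}.
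\]
If both hold, accept $\alpha^k=\alpha$. Otherwise set $u=\alpha$ if Armijo fails
and $\ell=\alpha$ if it holds, and test again with $\alpha=(\ell+u)/2$, or with
$\alpha=2\ell$ if $u=\infty$.
\item Put $s^k=\alpha^kp^k$, $x^{k+1}=x^k+s^k$, $y^k=\nabla f(x^{k+1})-g^k$ and
$H^{k+1}=\mathcal B(H^k,s^k,y^k)$.
\end{enumerate}
\end{algorithm}

We write $\SPD$ for the symmetric positive definite $2\times2$ matrices. The
Clarke subdifferential $\Cl f(x)$ is the convex hull of all limits of gradients
of $f$ along sequences tending to $x$.

\begin{theorem}\label{thm:main}
There are a coercive, locally Lipschitz, semialgebraic $f:\R^2\to\R$ with
$0\notin\Cl f(0)$ and a nonempty open set $\mathcal U\subset\R^2\times\SPD$ with
the following property. Whenever $(x^0,H^0)\in\mathcal U$ and
\begin{equation}\label{eq:range}
 0<c_1\le0.3<c_2<1,
\end{equation}
all iterations of Algorithm~\ref{alg} are well defined, it never stops, and
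$x^k\to0$.
\end{theorem}

\begin{remark}
The range \eqref{eq:range} contains $0<c_1\le0.03<0.6\le c_2<1$, so
Theorem~\ref{thm:main} contains \cite[Theorem~1.1]{Lai}. Being open and
nonempty, $\mathcal U$ has positive probability under Gaussian--Wishart
initialization.
\end{remark}

Section~\ref{sec:cycle} exhibits a shrinking cycle for a piecewise linear
function that is nondecreasing in $x_2$, and Section~\ref{sec:linear}
differentiates its return map. Section~\ref{sec:real} tilts the function to make
the origin nonstationary, and inserts adjustable Hessians at the cycle points.
Section~\ref{sec:stab} chooses these Hessians so that, in the limit of zero
tilt, the derivative of the return map has square zero.
Section~\ref{sec:end} deduces the theorem.

The framework is Lai's: a homogeneous shrinking cycle, stabilized through its
Hessians, for a function that increases in a fixed direction and is made
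coercive far from the origin. Xie's cycle, like ours, has three gradient values
and returns to a multiple of the identity matrix. BFGS on the absolute value
was analyzed in \cite[Section~5]{LO}. Chen \cite{Chen} continues an attracting
BFGS cycle from a degenerate model, in a study of slow convergence to a
minimizer. Lemma~\ref{lem:null} is an instance of nullification by memoryless
output feedback, an idea from control theory \cite{AW,Weiss}, and we prove it
directly. No result of these papers is assumed below.

\section{Construction and proof}
Let $e_1,e_2$ be the standard basis of $\R^2$ and put $v^\perp=(v_2,-v_1)^T$.
We call $\phi$ \emph{homogeneous} if $\phi(\tau x)=\tau\phi(x)$ for all $x$ and
all $\tau\ge0$. Two elementary properties of BFGS will be used.

\begin{lemma}[Update test and scaling]\label{lem:update}
If $H$ is symmetric and $s^Ty\ne0$, then $\mathcal B(H,s,y)$ is the only
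symmetric $2\times2$ matrix $H^+$ with
\begin{equation}\label{eq:test}
 H^+y=s,\qquad (s^\perp)^T(H^+-H)s^\perp=0.
\end{equation}
For a homogeneous objective, multiplying $(x^0,H^0)$ by $\tau>0$ multiplies all
states and trial points of Algorithm~\ref{alg} by $\tau$.
\end{lemma}

\begin{proof}
Both identities can be read off \eqref{eq:update}. They determine the bilinear
form $H^+$ on the basis $y,s^\perp$. Under the scaling, gradients are unchanged,
both sides of each line-search test are multiplied by $\tau$, and
$\mathcal B(\tau H,\tau s,y)=\tau\mathcal B(H,s,y)$.
\end{proof}

\subsection{An exact cycle}\label{sec:cycle}
Set
\[
 f_0(x)=\max\{|x_1|,\ x_2,\ 3\min\{x_1,x_2\}\},\qquad
 t_k=(-\tfrac12)^k,\qquad r=2^{-30},\qquad m=\frac{3r}{1-r}.
\]
Thus $t_{26}=16r$, $t_{27}=-8r$, $3r<m<4r$ and $m-3r=rm$.

The \emph{block} of a function $\phi$ from a state
$\omega=(x^0,H^0)\in\R^2\times\SPD$ consists of $29$ BFGS steps with the
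prescribed step sizes
\[
 \alpha^0=\tfrac12,\qquad \alpha^1=\dots=\alpha^{26}=1,\qquad
 \alpha^{27}=\tfrac12,\qquad \alpha^{28}=r.
\]
We call the block \emph{admissible} if $\phi$ is $C^2$ near $x^0,\dots,x^{29}$
and, for $0\le k\le28$, we have $(g^k)^Ts^k<0$ and
\begin{gather}
 \phi(x^k+\alpha p^k)>\phi(x^k)\quad
 \text{for all }\alpha\in\{1,\tfrac12,\tfrac14,\dots\}\text{ with }\alpha>\alpha^k,
 \label{eq:reject}\\
 \phi(x^{k+1})<\phi(x^k)+0.3\,(g^k)^Ts^k,\qquad
 (g^{k+1})^Ts^k>0.3\,(g^k)^Ts^k.\label{eq:accept}
\end{gather}
For all parameters in \eqref{eq:range}, Algorithm~\ref{alg} follows an
admissible block exactly. Indeed, \eqref{eq:reject} makes it halve the trial step
until it reaches $\alpha^k$, and \eqref{eq:accept} makes it accept that step.

To remove the scale, let $\Sigma=\{(x,H)\in\R^2\times\SPD:H_{11}=3\}$, with
coordinates $(x_1,x_2,H_{12},H_{22})$. For $\omega\in\Sigma$ whose block is
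defined, the \emph{shrinking factor} and the \emph{return map} are
\[
 \rho_\phi(\omega)=H^{29}_{11}/3,\qquad
 \mathcal R_\phi(\omega)=(x^{29},H^{29})/\rho_\phi(\omega).
\]

\begin{lemma}[Exact cycle]\label{lem:cycle}
The block of $f_0$ from $\omega_*=((1,m)^T,3I)$ is admissible and is given by
\[
\begin{array}{cccc}
\toprule
 k & (x^k)^T & g^k & H^k\\
\midrule
 0 & (1,m) & e_1 & 3I\\[2pt]
 1,\dots,27 & (t_k,m) & (-1)^ke_1 & \diag(\tfrac32|t_k|,\,3)\\[2pt]
 28 & (-2r,m) & e_2 & \left(\begin{smallmatrix}3+6r&-3\\-3&3\end{smallmatrix}\right)\\[2pt]
 29 & (r,rm) & e_1 & 3rI\\
\bottomrule
\end{array}
\]
In particular, $\mathcal R_{f_0}(\omega_*)=\omega_*$ and $\rho_{f_0}(\omega_*)=r$.
The function $f_0$ is linear near each $x^k$, and all iterates and trial points
have norm less than $5$.
\end{lemma}

\begin{proof}
For $k\le27$, either $t_k\ge16r>3m$ or $t_k\le-8r<-m$, so $f_0=|x_1|$ near
$x^k$. The same holds near $x^{29}=rx^0$. Since $m>2r$, we have $f_0=x_2$ near
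$x^{28}$. This gives the gradients. The steps $s^k=-\alpha^kH^kg^k$ and the
gradient differences are
\[
\begin{array}{lll}
 s^k=-\tfrac32t_ke_1,\quad & y^k=-2(-1)^ke_1\quad & (0\le k\le26),\\[2pt]
 s^{27}=6re_1, & y^{27}=(1,1)^T,\\[2pt]
 s^{28}=3r(1,-1)^T,\quad & y^{28}=(1,-1)^T.
\end{array}
\]
In each case $x^{k+1}=x^k+s^k$ and $H^{k+1}y^k=s^k$. The second identity in
\eqref{eq:test} says, for $k\le27$, that $H_{22}$ is unchanged. For $k=28$ it
says that the sum of the four entries of $H$ is unchanged, and this sum is $6r$
for both matrices. This verifies the table.

The ratio $(f_0(x^k)-f_0(x^{k+1}))/(-(g^k)^Ts^k)$ has a positive denominator. It
equals $1/3$ for $k\le26$, and equals $(8r-m)/(6r)>2/3$ and $(m-r)/(3r)>2/3$ for
the last two steps. Also $(g^{k+1})^Ts^k\ge0$ for every $k$. Hence
\eqref{eq:accept} holds. Condition \eqref{eq:reject} concerns only $k=0,27,28$,
where it reads
\begin{gather*}
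 f_0(-2,m)=2>1,\qquad f_0(4r,m)=3m>8r,\\
 f_0(3\alpha-2r,\,m-3\alpha)\ge4r>m\quad(2r\le\alpha\le1).
\end{gather*}
All the points listed have norm less than $5$.
\end{proof}

\subsection{Linearizing the cycle}\label{sec:linear}
Given $\kappa=(\kappa_1,\dots,\kappa_{24})\in\R^{24}$, put $\kappa_k=0$ for all
other $k$. Consider any $\phi$ that is $C^2$ near the points of
Lemma~\ref{lem:cycle} and satisfies
\begin{equation}\label{eq:jets}
 \nabla\phi(x^k)=g^k,\qquad
 \nabla^2\phi(x^k)=\kappa_k\,(x^k)^\perp\bigl((x^k)^\perp\bigr)^T
 \qquad(0\le k\le29).
\end{equation}
Its block from $\omega_*$ is the same cycle. By the chain rule, the $4\times4$
matrix $L_\kappa=D\mathcal R_\phi(\omega_*)$ depends only on $\kappa$. In
particular, $L_0=D\mathcal R_{f_0}(\omega_*)$.

Let $\delta$ denote differentiation at $\omega_*$ in the direction
$(\xi_1,\xi_2,q,z)$, so that $\delta x^0=\xi$ and
$\delta H^0=\left(\begin{smallmatrix}0&q\\q&z\end{smallmatrix}\right)$.
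Differentiating \eqref{eq:test} gives, at each step,
\begin{equation}\label{eq:dtest}
 (\delta H^+)y+H^+\delta y=\delta s,\qquad
 (s^\perp)^T(\delta H^+-\delta H)s^\perp=-2(\delta s^\perp)^T(H^+-H)s^\perp.
\end{equation}
The first $27$ steps reduce to a recursion in $\R^3$, governed by the vectors
\[
 a_k=(m,\,-t_k,\,-t_k^2)^T,\qquad b_k=(-\tfrac34m|t_k|,\ 2t_k,\ 1)^T.
\]

\begin{lemma}[The first $27$ steps]\label{lem:valley}
Let $w^0=(\xi_1,\ \xi_2-q/3,\ q/3)^T$, let $w^{k+1}=(I+\kappa_kb_ka_k^T)w^k$, and
write $w=w^{25}$. Then
\[
 \delta x^{27}=\begin{pmatrix}w_1\\w_2+t_{27}w_3\end{pmatrix},\qquad
 \delta H^{27}=\begin{pmatrix}0&12rw_3\\12rw_3&z\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
For $1\le k\le26$, the unit step and the equation $H^ky^{k-1}=s^{k-1}$ give
\[
 2x^{k+1}=x^k+x^{k-1}-H^k(g^k+g^{k-1})
\]
in every block. On the cycle $g^k+g^{k-1}=0$, so $\delta H^k$ drops out of the
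derivative:
\begin{equation}\label{eq:three}
 2\,\delta x^{k+1}=\delta x^k+\delta x^{k-1}-H^k(\delta g^k+\delta g^{k-1}).
\end{equation}
Put $W_k=\left(\begin{smallmatrix}1&0&0\\0&1&t_k\end{smallmatrix}\right)$. We
claim that $\delta x^k=W_kw^k$ for $0\le k\le27$. This holds for $k=0,1$, because
$w^1=w^0$ and $\delta x^1=\xi-\frac12qe_2$. Put $u_k=\kappa_ka_k^Tw^k$, so that
$w^{k+1}=w^k+u_kb_k$. Since $(x^k)^\perp=(m,-t_k)^T$ and $a_k=W_k^T(x^k)^\perp$,
the claim at index $k$ gives $\delta g^k=u_k(x^k)^\perp$. From $t_{k+1}=-t_k/2$
we get
\[
 W_k+W_{k-1}=2W_{k+1},\qquad -H^k(x^k)^\perp=2W_{k+1}b_k,\qquad
 -H^k(x^{k-1})^\perp=W_{k-1}b_{k-1}.
\]
If the claim holds at $k-1$ and $k$, then \eqref{eq:three} therefore becomes
\[
 2\,\delta x^{k+1}=W_kw^k+W_{k-1}(w^{k-1}+u_{k-1}b_{k-1})+2u_kW_{k+1}b_k
 =2W_{k+1}w^{k+1},
\]
which proves the claim.

As $w^{27}=w^{26}=w$, we obtain $\delta x^{27}$ and also
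$\delta s^{26}=-24rw_3e_2$. Since $y^{26}=-2e_1$ and $\delta y^{26}=0$, the first
identity in \eqref{eq:dtest} gives $(\delta H^{27})e_1=12rw_3e_2$. Finally, for
$k\le26$ the vector $(s^k)^\perp$ is parallel to $e_2$ and $(H^{k+1}-H^k)e_2=0$.
The second identity thus shows that $\delta H_{22}$ remains equal to $z$.
\end{proof}

\begin{lemma}[The derivative without curvature]\label{lem:L0}
We have
\[
 L_0=\begin{pmatrix}r^{-1}I&*\\0&M\end{pmatrix},\qquad
 M=\begin{pmatrix}\frac32(1+r)&-\frac12\\2r&0\end{pmatrix}.
\]
In particular, $(L_0)_{44}=0$ and $I-L_0$ is invertible.
\end{lemma}

\begin{proof}
All $\delta g^k$ vanish, so $\xi$ merely translates the iterates. This gives the
first block column. To find $M$, we apply \eqref{eq:dtest} to the last two
steps. Write $n=(1,1)^T$ and $\zeta=z-2q$.

Lemma~\ref{lem:valley} with $w_3=q/3$ gives
$\delta s^{27}=\frac12(\delta H^{27})e_1=2rq\,e_2$. Since $(s^{27})^\perp=-6re_2$
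and $(H^{28}-H^{27})e_2=-3e_1$, equations \eqref{eq:dtest} yield
\[
 (\delta H^{28})n=2rq\,e_2,\qquad \delta H^{28}_{22}=\zeta.
\]
Hence $\delta s^{28}=-r(\delta H^{28})e_2=r(\zeta-2rq,\,-\zeta)^T$. Put
$E=\delta H^{29}/r$. Since $(s^{28})^\perp=-3rn$ and
$(H^{29}-H^{28})n=-3r(1,-1)^T$, equations \eqref{eq:dtest} now yield
\[
 E_{11}-E_{12}=\zeta-2rq,\qquad E_{22}-E_{12}=\zeta,\qquad
 E_{11}+2E_{12}+E_{22}=2q+4rq.
\]
The normalized matrix $3H^{29}/H^{29}_{11}$ has derivative $E-E_{11}I$. Its two
coordinates are $E_{12}=\frac32(1+r)q-\frac12z$ and $E_{22}-E_{11}=2rq$, as
asserted. Lastly, $\det(I-M)=-(1+r)/2\ne0$.
\end{proof}

\subsection{Realizing the objective and the line search}\label{sec:real}
The origin is a minimizer of $f_0$. But $f_0$ is nondecreasing in $x_2$, so adding
any positive multiple of $x_2$ removes every stationary point. The cycle survives
this tilt, and its Hessians can then be changed at an arbitrarily small cost in
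the Lipschitz constant.

\begin{lemma}[Realization]\label{lem:real}
Fix $\kappa\in\R^{24}$. For each sufficiently small $\varepsilon>0$ there are a
Lipschitz, homogeneous, semialgebraic function $\phi_\varepsilon$ with
$0\notin\Cl\phi_\varepsilon(0)$ and a fixed point $\omega_\varepsilon$ of
$\mathcal R_{\phi_\varepsilon}$ whose block is admissible. As $\varepsilon\to0$,
this block tends to the cycle of Lemma~\ref{lem:cycle}, and
$D\mathcal R_{\phi_\varepsilon}(\omega_\varepsilon)\to L_\kappa$.
\end{lemma}

\begin{proof}
\proofstep{1}{Tilting}
The function $f_\varepsilon(x)=f_0(x)+\varepsilon x_2$ has constant gradient
$g^k+\varepsilon e_2$ on a fixed neighborhood of $x^k$. Thus
$\mathcal R_{f_\varepsilon}(\omega)$ is smooth in $(\varepsilon,\omega)$ near
$(0,\omega_*)$. Since $I-L_0$ is invertible, the implicit function theorem gives
fixed points $\omega_\varepsilon\to\omega_*$. The iterates $x^k_\varepsilon$ of
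their blocks tend to $x^k$. For small $\varepsilon$ they therefore lie in the
half-plane $x_2>0$, and the ratios
$\sigma_k=(x^k_\varepsilon)_1/(x^k_\varepsilon)_2$ are distinct for $0\le k\le28$.
The fixed-point equation gives $\sigma_{29}=\sigma_0$.

\proofstep{2}{Inserting the Hessians}
For $\eta>0$ let $\chi(t)=\bigl(\min\{|t|,\max\{0,\eta-|t|\}\}\bigr)^2$. This
function is $\eta$-Lipschitz, equals $t^2$ near zero, and vanishes for
$|t|\ge\eta$. Define
\[
 h(t)=\frac{m^3}{2}\sum_{k=1}^{24}\kappa_k\,\chi(t-\sigma_k),\qquad
 \psi(x)=\begin{cases}x_2\,h(x_1/x_2),&x_2>0,\\0,&x_2\le0.\end{cases}
\]
Then $\psi$ is continuous, homogeneous, semialgebraic, and smooth off finitely
many rays. Off these rays its gradient is zero or $(h'(t),\,h(t)-th'(t))^T$ with
$t=x_1/x_2$, which is $O(\eta)$ uniformly. Choose $\eta$ smaller than all gaps
between $\sigma_0,\dots,\sigma_{28}$, and so small that $\psi$ is
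$(\varepsilon/2)$-Lipschitz. Then $\psi$ is smooth near each $x=x^k_\varepsilon$,
$0\le k\le29$, with
\begin{equation}\label{eq:psi}
 \nabla\psi(x)=0,\qquad
 \nabla^2\psi(x)=\kappa_k\,(m/x_2)^3\,x^\perp(x^\perp)^T.
\end{equation}

\proofstep{3}{Verification}
Put $\phi_\varepsilon=f_\varepsilon+\psi$. Since $f_0$ is nondecreasing in $x_2$,
every gradient of $\phi_\varepsilon$ has second component at least
$\varepsilon/2$. The same holds for every Clarke subgradient, so
$0\notin\Cl\phi_\varepsilon(0)$. By \eqref{eq:psi}, $\phi_\varepsilon$ and
$f_\varepsilon$ have the same block from $\omega_\varepsilon$. As
$\varepsilon\to0$, its states tend to those of the cycle, and the gradients and
Hessians along it tend to those in \eqref{eq:jets}. The chain rule gives
$D\mathcal R_{\phi_\varepsilon}(\omega_\varepsilon)\to L_\kappa$. Finally,
$|\phi_\varepsilon(x)-f_0(x)|\le2\varepsilon\norm x$, so the finitely many strict
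inequalities defining admissibility hold for small $\varepsilon$.
\end{proof}

\subsection{Stability of the shrinking cycle}\label{sec:stab}
It remains to choose $\kappa$. We spend eight coefficients on each of the three
dimensions of the recursion in Lemma~\ref{lem:valley}. This accounts for the
length of the cycle.

\begin{lemma}[Nullification]\label{lem:null}
There is $\kappa\in\R^{24}$ with
$(I+\kappa_{24}b_{24}a_{24}^T)\cdots(I+\kappa_1b_1a_1^T)=0$.
\end{lemma}

\begin{proof}
The components of $a_k$ are nonzero geometric sequences with ratios
$1,-\frac12,\frac14$, and those of $b_k$ have ratios $\frac12,-\frac12,1$. By the
Vandermonde determinant, any three consecutive $a_k$ form a basis of $\R^3$, and
so do any three consecutive $b_k$. Moreover, for $1\le k\le24$,
\[
 a_k^Tb_k=-\tfrac34m^2|t_k|-3t_k^2\ne0,\qquad
 a_{k+1}^Tb_k=\tfrac34|t_k|\,(|t_k|-m^2)\ne0.
\]
We use only these properties.

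It suffices to show that any eight consecutive factors can be chosen to
annihilate a given $v\ne0$. Indeed, if $v$ is taken in the range of the product
of the earlier factors, the rank drops. After at most three rounds it is zero.

One of any three consecutive $a_k$ has $a_k^Tv\ne0$. Take at most two factors
equal to $I$ to reach this index, and relabel it and the next five as
$1,\dots,6$. Consider the affine space
\[
 \mathcal A=\Bigl\{u\in\R^6:\ v+\sum_{j=1}^6u_jb_j=0\Bigr\},\qquad\text{and put}\quad
 v^k=v+\sum_{j<k}u_jb_j=-\sum_{j\ge k}u_jb_j.
\]
Either $(u_1,u_2,u_3)$ or $(u_4,u_5,u_6)$ can serve as free coordinates on
$\mathcal A$. None of the six affine functions $a_k^Tv^k$ vanishes identically
on $\mathcal A$:
\begin{itemize}
\item for $k=1$, it is the constant $a_1^Tv\ne0$;
\item for $k=2,3$, the coefficient of $u_{k-1}$ in the first coordinates is
$a_k^Tb_{k-1}\ne0$;
\item for $k=4,5,6$, the coefficient of $u_k$ in the second coordinates is
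$-a_k^Tb_k\ne0$.
\end{itemize}
Choose $u\in\mathcal A$ at which all six are nonzero, and set
$\kappa_k=u_k/(a_k^Tv^k)$. Then $(I+\kappa_kb_ka_k^T)v^k=v^{k+1}$, so these six
factors send $v^1=v$ to $v^7=0$. Take any unused factors equal to $I$.
\end{proof}

\begin{lemma}[Nilpotent derivative]\label{lem:nil}
For this choice of $\kappa$, we have $L_\kappa^2=0$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:valley} we now have $w=0$ for every direction
$(\xi_1,\xi_2,q,z)$. Hence $\delta x^{27}=0$ and $\delta H^{27}=\diag(0,z)$. With
all Hessians zero, the direction $(0,0,0,z)$ gives the same result. The Hessians
at $x^{27},x^{28},x^{29}$ vanish in both cases, so $L_\kappa=L_0\Pi$ with
$\Pi=\diag(0,0,0,1)$. By Lemma~\ref{lem:L0}, $\Pi L_0\Pi=0$.
\end{proof}

\subsection{Completion of the main proof}\label{sec:end}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{1}{The initial set}
Apply Lemma~\ref{lem:real} with $\kappa$ from Lemma~\ref{lem:null}. By
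Lemmas~\ref{lem:cycle} and~\ref{lem:nil}, we can fix $\varepsilon>0$ so small that,
with $\phi=\phi_\varepsilon$, the matrix $D\mathcal R_\phi(\omega_\varepsilon)$ has
spectral radius less than one and $\omega=\omega_\varepsilon$ has the following
property:
\begin{itemize}
\item[($*$)] the block of $\phi$ from $\omega$ is admissible, its iterates and
trial points have norm less than $5$, and $0<\rho_\phi(\omega)<\frac12$.
\end{itemize}
Property ($*$) is open in $\omega$, and $\mathcal R_\phi$ is $C^1$ near
$\omega_\varepsilon$. Choose a norm on $\R^4$ in which
$D\mathcal R_\phi(\omega_\varepsilon)$ has operator norm less than one. By the mean
value inequality, a small open ball $V\subset\Sigma$ about $\omega_\varepsilon$
satisfies $\mathcal R_\phi(V)\subset V$. We take it so small that ($*$) holds
throughout $V$. Define
\[
 \mathcal U=\{\tau\omega:\ 0<\tau<1,\ \omega\in V\}.
\]
This set is nonempty and open, because $(\tau,\omega)\mapsto\tau\omega$ is a
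homeomorphism from $(0,\infty)\times\Sigma$ onto $\R^2\times\SPD$.

\proofstep{2}{The coercive objective}
Let $f(x)=\phi(x)+\max\{0,\norm x^2-25\}$. This function is locally Lipschitz and
semialgebraic, and it is coercive because $\phi$ is Lipschitz. It equals $\phi$
for $\norm x<5$, so $0\notin\Cl f(0)$.

\proofstep{3}{Convergence}
Fix parameters in \eqref{eq:range} and a state $\tau\omega\in\mathcal U$. By ($*$)
and Lemma~\ref{lem:update}, Algorithm~\ref{alg} applied to $\phi$ performs $29$
well-defined steps from this state and evaluates $\phi$ only at points of norm
less than $5\tau$. It therefore performs the same steps on $f$. They end at
$\tau\rho_\phi(\omega)\,\mathcal R_\phi(\omega)$, which is again in $\mathcal U$,
with $\tau$ replaced by a number less than $\tau/2$. By induction the algorithm
runs forever, and $\norm{x^k}<5\cdot2^{-\lfloor k/29\rfloor}\to0$.
\end{proof}

\section{Concluding remarks}
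The number $0.3$ matters only in the verification of \eqref{eq:accept}. For any
fixed $\bar c_1\in(0,1/3)$ and $\bar c_2\in(0,1)$, the same proof gives one
objective and one open set that work for all $0<c_1<c_2<1$ with
$c_1\le\bar c_1$ and $c_2\ge\bar c_2$.

Lai's example has two features, not part of the theorem, that ours lacks: every
unit trial step is accepted, and the homogeneous function is $C^2$ away from the
origin. Our objective is nonconvex, and Lemma~\ref{lem:null} gives no control on
the signs of the $\kappa_k$. The argument therefore does not decide whether
failure with positive probability can occur for a convex objective, a question
raised in \cite{Lai}.

\end{document}
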